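# Near-Minimax Regret in Polynomial Time for Sparse Bandits with Nondegenerate Covariates and Arbitrary Competitive Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $l$-armed bandit problem over $N$ visits with $p$ bounded i.i.d. covariates. Each arm has its own $q$-sparse coefficient vector of bounded $\ell_1$ norm, and $q$ is known. The usual eigenvalue conditions on the regions where arms are optimal can fail because of a single binary covariate. We replace them by a condition on the covariates alone. It holds whenever all but $O(\log N)$ covariates have conditional variance, given the others, above a known constant. Under this condition, every large enough subsample selected without using its errors yields, in polynomial time, a subspace of dimension $O(\log N)$ that approximates the coefficients at nearly the parametric rate. This leads to a polynomial-time algorithm with regret $\tilde O(l\sqrt{qN})$. If the covariate vector is also sub-Gaussian with a known constant, a second allocation rule has regret $\tilde O(\sqrt{lqN})$. Under a margin condition with unknown exponent $\alpha$, its regret improves to $\tilde O(N^{1/(2+\alpha)}(lq)^{(1+\alpha)/(2+\alpha)})$. For $0\le\alpha\le1$, $q\gtrsim\log N$ and large enough $N$, the last two rates are minimax up to logarithmic factors, even for independent binary covariates.

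**Key Words:** contextual bandits, dimension reduction, discrete covariates, margin condition, sample selection, sparse regression

## 1. Introduction

A treatment or a recommendation often works best for a subgroup defined by a few discrete attributes, such as a genotype or a comorbidity. A decision maker must find these attributes among many, while observing only the rewards of the decisions taken. The resulting bandit problem differs from high-dimensional regression in one main respect. The data of an arm come from the users who were assigned to it, and this selected sample can be degenerate even when the population is well conditioned.

Work with regret logarithmic in the dimension handles selection in three ways. The first is to assume that it does no harm. Following Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020), Qian, Ing and Liu (2024) require every arm to be either uniformly inferior, or optimal on a large region where the covariates are well conditioned. They obtain a leading regret term of order $q\sqrt{N\log(pN)}$, and regret of order $lq^2\log(pN)\log N$ under a margin condition. Liu and Song (2025) sharpen the logarithmic rate in a related setting. Lee et al. (2025) assume compatibility for the optimal arm in a model with shared coefficients. Other authors use symmetry, bounded densities or Gaussian perturbations of the arm features (Sivakumar et al., 2020; Oh et al., 2021; Ren and Zhou, 2024).

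The second way is to avoid selection by exploring uniformly, which gives regret of order $N^{2/3}$ (Hao et al., 2020). The third is to search over supports, through best subset selection (Wang et al., 2020) or a sparse regression oracle (Foster and Rakhlin, 2020). This gives order $\sqrt N$, but the search takes time of order $p^q$ in general. Replacing the oracle by regression over an $\ell_1$ ball gives order $N^{3/4}$.

The first approach excludes a very simple form of personalization. If an arm is best exactly for the carriers of a marker, then the marker is constant on that arm's competitive region, and the design there is singular. Both data sets of Qian, Ing and Liu (2024) contain many binary covariates. We therefore ask whether optimal regret is attainable in polynomial time when nothing is assumed about the competitive regions. The answer is yes, up to logarithmic factors, for known sparsity and under the nondegeneracy condition of Section 2.1. *The contributions are as follows.*

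First, we show that selection can damage only logarithmically many directions, and that these directions can be computed (Theorem 1). The statement holds simultaneously for all large enough subsets of rows of the design. It covers independent covariates, Ising models of bounded width, and arbitrary binary covariates recorded with a constant rate of independent errors.

Second, we obtain regret $\tilde O(l\sqrt{qN})$ for all these distributions, and $\tilde O(\sqrt{lqN})$ for the sub-Gaussian ones (Theorems 2 and 3). In the parameter range of Theorem 4, the first rate is near minimax for fixed $l$, and the second for every $l$. To our knowledge, no earlier polynomial-time method attains order $\sqrt N$, with polylogarithmic dependence on $p$, for arbitrary sparse arms over this class.

Third, for sub-Gaussian covariates we separate the benefit of the margin from that of the conditions on competitive regions. The usual margin condition alone lowers the minimax exponent of $N$ from $1/2$ to $1/3$. If region conditions like those of Qian, Ing and Liu (2024) are added, the regret is polylogarithmic. One algorithm attains all three rates without knowing which case holds (Section 6).

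Several earlier ideas are used. That a large event can bias only a few directions is the theme of Chang's (2002) lemma. Kelner et al. (2022) show that deleting a limited number of rows from a sparse random design leaves most coefficients identifiable, and they leave efficient recovery open in that setting. Kelner et al. (2023, 2024) give efficient prediction methods for Gaussian designs with a few outlying eigenvalues; the later bound for that setting grows as $q^4$. Our estimator combines maximal-volume pivoting (Goreinov and Tyrtyshnikov, 2001), debiasing weights (Zhang and Zhang, 2014; Javanmard and Montanari, 2014) and barycentric spanners (Awerbuch and Kleinberg, 2008). Alternating dimension reduction with a low-dimensional optimistic rule is the design of Wang et al. (2020), who reduce the dimension by best subset selection.

Section 2 gives the setting, and Sections 3 and 4 describe the algorithms. Sections 5 and 6 state the results. All proofs are in the Supplement.

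We use $n$ for visits, $k$ for stages and $i$ for arms. The letters $C$ and $c$ denote positive absolute constants, $e_j$ is the $j$th unit vector, and $\|v\|_G^2=v^TGv$. The notation $\tilde O$ hides powers of $\log(pN)$.

## 2. Setting for linear bandits with nondegenerate covariates

At visit $n$ the agent sees $X_n\in[-1,1]^p$, whose first coordinate equals 1. It chooses an arm $I_n\in\{1,\dots,l\}$ and observes $Y_{I_n,n}$, where
$$Y_{i,n}=f_i(X_n)+\varepsilon_{i,n},\qquad f_i(x)=x^T\beta_i,\qquad \|\beta_i\|_0\le q,\qquad \|\beta_i\|_1\le1 .$$
The vectors $(X_n,\varepsilon_{1,n},\dots,\varepsilon_{l,n})$ are i.i.d., and $\mathrm E(e^{t\varepsilon_{i,n}}\mid X_n)\le e^{t^2/2}$ for all real $t$. Other known bounds on the coefficients and errors reduce to these by rescaling the rewards.

### 2.1. Definitions and assumptions

Write $X=(X^{1},\dots,X^{p})^T$ for a generic covariate vector and $X^J$ for a subvector. Our assumption says that no group of $r$ covariates is well predicted by the remaining ones, except on a very rare event.

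**Assumption 1.** There are an integer $r\ge1$ and a number $\delta\in(0,1]$ such that, for every index set $J$ of size $r$ and every matrix $A$,
$$P\big(\|X^J-AX^{J^c}\|_2^2\le\delta r\big)\le N^{-2}.$$

**Proposition 1.** *Suppose that, for all but $h$ indices $j$, the conditional variance of $X^j$ given all other covariates is at least $\nu>0$ almost surely. Then Assumption 1 holds with $\delta=\nu/8$ and any $r\ge\max(2h,\,64\nu^{-1}\log N)$.*

The exceptional indices include the intercept and need not be known. Proposition 1 applies in each of the following cases.

- The covariates are independent with variances at least $\nu$.
- They follow an Ising model on $\{\pm1\}^{p-1}$ in which the absolute field and absolute interactions at each site sum to at most $\lambda$. Here $\nu=\cosh^{-2}\lambda$.
- They are drawn from any law on $\{\pm1\}^{p-1}$, and each sign is then flipped independently with probability $\vartheta$. Here $\nu=4\vartheta(1-\vartheta)$.

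All statements using $\tilde O$ refer to fixed $\delta$ and $r=O(\log N)$.

Define the norm $\|v\|_{(q)}=\max(\|v\|_2,\|v\|_1/\sqrt q)$. Let $\kappa\ge1$ satisfy
$$\mathrm E\exp\{v^T(X-\mathrm EX)\}\le\exp(\kappa^2\|v\|_{(q)}^2/2)\quad\text{for all }v\in\mathbb R^p. \tag{1}$$
By Hoeffding's lemma, $\kappa=\sqrt q$ always works, and $\kappa=1$ works for independent covariates. More generally, $\kappa$ is bounded when $X$ is a sub-Gaussian vector.

The algorithm is given $N,q,r,\delta$, and one of its two allocation rules also uses $\kappa$. We take $N\ge3$, $l\ge2$ and $l,q,r\le N$, and put
$$\Lambda=\log(3pN),\qquad \Gamma=10^5r^5\Lambda/\delta,\qquad m_0=\lceil16r\Lambda\rceil,\qquad m_k=2^km_0 .$$

### 2.2. Algorithm evaluation

Let $f^*=\max_if_i$. The regret at visit $n$ is $g_n=f^*(X_n)-f_{I_n}(X_n)$, and the cumulative regret is $R_N=\sum_{n\le N}g_n$. The competitive region $\mathcal T_i$ is the set on which arm $i$ is the unique optimal arm.

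Let $\Delta(x)$ be the smallest positive value among the gaps $f^*(x)-f_i(x)$, with $\Delta(x)=\infty$ if there is none. The margin condition with exponent $\alpha\ge0$ and constant $L\ge1$ is
$$P(\Delta(X)\le t)\le Lt^\alpha\quad\text{for all }t>0. \tag{2}$$
It is void for $\alpha=0$, and it is assumed only where stated.

### 2.3. A useful example

Let $X^2,\dots,X^p$ be independent uniform signs, so that $\nu=\kappa=1$. Take $f_1=0$ and $f_2(X)=X^2/2$. Both arms are optimal with probability $1/2$, and the gap is constant. Yet $e_1-e_2$ is a null vector of $\mathrm E(XX^T\mid X\in\mathcal T_2)$. The eigenvalue condition of Qian, Ing and Liu (2024, Assumption 3) therefore fails at sparsity two.

Next let $f_2=\epsilon-u/2$, where $u$ is the fraction of $s$ given signs that equal $-1$ and $0<\epsilon<1/(2s)$. Arm 2 is now optimal on a subgroup of probability $2^{-s}$. For growing $s$ it is neither competitive nor non-competitive in the sense of that paper. Both problems fall within our setting.

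## 3. A multi-stage algorithm in high dimensions

Each arm passes through its own stages. During a stage, its coefficients are represented by a subspace $U$ of vectors supported on an index set $H$. Let the columns of $Q$ be an orthonormal basis of $U$, and put $\phi(x)=Q^Tx$.

**Algorithm 1. Stage-wise allocation with sealed observations.**

1. Start every arm in stage $k=0$, with $H=\{1\}$ and $U=\operatorname{span}(e_1)$.
2. At visit $n$, choose $I_n$ by one of the two rules below. The same rule is used at all visits.
3. Toss an independent fair coin to declare the observation *open* or *sealed*. Only open observations are used during the current stage.
4. Stage $k$ of an arm ends after $4m_k$ pulls of that arm. Apply Algorithm 2 to the first $m_k$ sealed observations of the stage, and use its output $(H,U)$ in stage $k+1$. If there are too few such observations, or Algorithm 2 reports failure, use the values in Step 1.

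**Optimistic rule.** For arm $i$ in stage $k$, let $G=\mathrm I+\sum\phi\phi^T$ and $\hat\theta=G^{-1}\sum\phi Y$, where the sums run over its open observations in this stage. With $B=16\kappa^2q\Gamma\log N$, set
$$\hat f_{i,n}=\phi(X_n)^T\hat\theta,\qquad W_{i,n}=\sqrt B\,\big(3\|\phi(X_n)\|_{G^{-1}}+m_k^{-1/2}\big).$$
Choose an arm maximizing $\hat f_{i,n}+W_{i,n}$.

**Randomized rule.** This rule also learns the part of $\beta_i$ outside $U$. For an arm in stage $k$, set
$$\rho=\min\{1,q\sqrt{\Gamma/m_k}\},\qquad \lambda=2+\rho\sqrt{m_k},\qquad \mu=\sqrt\Lambda/(\rho\sqrt{m_k}).$$
Begin the stage with $\theta=0$, $G=\mathrm I$, and the uniform distribution $\pi$ on the $2p$ vectors $\pm\rho e_j$.

At visit $n$, write $\phi=\phi(X_n)$. Let $\theta'$ be the projection of $\theta$, in the norm $\|\cdot\|_G$, onto $\{\vartheta:|\phi^T\vartheta|\le2\}$, and let $\hat\xi$ be the mean of $\pi$. The forecast is $\hat f_{i,n}=\phi^T\theta'+X_n^T\hat\xi$. After an open observation of this arm, with residual $z=\hat f_{i,n}-Y_{i,n}$, update in order
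$$G\leftarrow G+\phi\phi^T,\qquad \theta\leftarrow\theta'-\lambda zG^{-1}\phi,\qquad \pi(v)\propto\pi(v)e^{-\mu zX_n^Tv}.$$
Let $\hat\imath$ maximize $\hat f_{i,n}$, and put $\gamma=\sqrt{N/(q\Gamma)}/\log N$. Choose each $i\ne\hat\imath$ with probability $\{l+\gamma(\hat f_{\hat\imath,n}-\hat f_{i,n})\}^{-1}$, and $\hat\imath$ otherwise.

**Remark 1.** The forecast joins an online Newton step (Hazan et al., 2007), with the projection of Luo et al. (2016), to exponentiated gradient (Kivinen and Warmuth, 1997). The allocation probabilities are those of Abe and Long (1999) and Foster and Rakhlin (2020).

## 4. Coefficient estimation

A selected sample need not identify the coefficients, so we estimate a subspace close to them. The input is a design $\mathbb X\in[-1,1]^{m\times p}$ with $m\ge m_0$ and a response vector $y$. Set
$$s=\lfloor m/(8r\Lambda)\rfloor,\qquad a=\sqrt{\delta m/8},\qquad b=\sqrt{\delta s/8},$$
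$$\mathcal K=\{v\in\mathbb R^p:\ \|\mathbb Xv\|_2\le a,\ \|v\|_1\le b\}.$$
A vector of $\mathcal K$ with a large coordinate is a nearly sparse direction that the sample barely sees.

The algorithm keeps an index set $J$ and a matrix $V$ with $|J|$ columns, all in $\mathcal K$. The square submatrix $V_J$ with rows in $J$ is invertible. Write $\Pi v=VV_J^{-1}v_J$. For empty $J$, put $\Pi=0$ and $\det V_J=1$.

A *spanner* of a finite family in a space of dimension at most $r$ is a subfamily of at most $r$ vectors that represents every member with coefficients in $[-2,2]$. One can be computed in polynomial time (Awerbuch and Kleinberg, 2008).

**Algorithm 2. Subspace estimation.**

1. Start with empty $J$ and $V$.
2. For each $j\le p$, find either a vector $v\in\mathcal K$ with $(v-\Pi v)_j>2r$, or vectors $u_j,z_j$ with
$$(\mathrm I-\Pi)^Te_j=\mathbb X^Tu_j+z_j,\qquad a\|u_j\|_2+b\|z_j\|_\infty\le3r. \tag{3}$$
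If (3) is obtained for every $j$, go to Step 4.
3. Take one pair $(j,v)$ of the first kind. Append $j$ to $J$ and $v$ to $V$. If now $|J|=r$, find an entry with $|(V_J^{-1})_{t,j'}|>1/r$, and delete column $t$ from $V$ and index $j'$ from $J$. If there is no such entry, report failure and stop. Return to Step 2.
4. Put $\hat v_j=u_j^Ty$ for $j\le p$, and form $F=(\hat v,V)$, which has at most $r$ columns.
5. For $t=0,\dots,q$, let $S_t$ index a spanner of the rows of $F$ outside $S_0\cup\dots\cup S_{t-1}$. Output $H=\{1\}\cup S_0\cup\dots\cup S_q$. Set the rows of $F$ outside $H$ to zero, and output the span $U$ of $e_1$ and the resulting columns.

Since $0$ is interior to $\mathcal K$, convex duality gives, for any $x\in\mathbb R^p$,
$$\max_{v\in\mathcal K}x^Tv=\min\{a\|u\|_2+b\|z\|_\infty:\ \mathbb X^Tu+z=x\}.$$
Solving this second-order cone program to a duality gap of $r$ produces one of the two alternatives in Step 2. We use a deterministic solver, so Steps 1–3 depend on $\mathbb X$ alone. By construction,
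$$\dim U\le r+1,\qquad |H|\le3qr .$$

## 5. Understanding algorithm performance

### 5.1. Outline of main analysis steps

The analysis has three steps. The first shows that Algorithm 2 succeeds on every selected design. The second shows that sealed errors remain independent given the selection. The third bounds the regret within a stage, where the problem has dimension at most $r+1$.

**Theorem 1.** *(i) For any design $\mathbb X\in[-1,1]^{m\times p}$ with $m\ge m_0$, Algorithm 2 executes Step 2 at most $1+r\log_2m$ times. Suppose it does not report failure. Let $y=\mathbb X\beta+\varepsilon$, where $\|\beta\|_0\le q$, $\|\beta\|_1\le1$, and the errors are independent with $\mathrm Ee^{t\varepsilon_n}\le e^{t^2/2}$. Then, with probability at least $1-N^{-4}$,*
$$\max_{j\notin H}|\beta_j|\le\sqrt{\frac{\Gamma}{2m}},\qquad \min_{w\in U}\|\beta-w\|_{(q)}\le\sqrt{\frac{q\Gamma}{2m}}. \tag{4}$$

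*(ii) Under Assumption 1, with probability at least $1-N^{-3}$, there is no subset of $X_1,\dots,X_N$ of size at least $m_0$ on which Algorithm 2 reports failure.*

The rate in (4) depends on the number $m$ of selected rows, with no penalty for a small fraction $m/N$. Part (i) does not use Assumption 1, because (3) certifies the property of the design that is needed.

**Remark 2.** Dimension of order $\log N$ is necessary. For independent signs, select the rows in which $t=\lfloor\frac12\log_2N\rfloor$ given covariates all equal 1. At least about $\sqrt N$ rows remain, and on them $t$ different unit vectors $\beta=e_j$ generate the same data. A subspace within Euclidean distance $1/2$ of all these vectors has dimension at least $3t/4$.

An eigenvalue condition on the population cannot replace Assumption 1 in Theorem 1. Mix independent signs in equal proportions with the all-ones vector. Then $\mathrm EXX^T\succeq\mathrm I/2$, but all $p$ unit vectors are indistinguishable on half of the population.

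Call stage $k$ of arm $i$ *valid* if its pair $(H,U)$ satisfies (4) with $\beta=\beta_i$ and $m=m_k/2$. Stage 0 is always valid, since $\Gamma\ge m_0$ and $0\in U$.

**Proposition 2.** *Under Assumption 1 and either allocation rule, all stages reached by Algorithm 1 are valid with probability at least $1-2N^{-2}$.*

### 5.2. Upper and lower bounds on cumulative regret

#### 5.2.1. Upper bounds

Put $D=\kappa^2qr\Gamma\log^3N$, so that $D=\tilde O(\kappa^2q)$.

**Theorem 2.** *Suppose Assumption 1 holds and $\kappa$ satisfies (1). With the optimistic rule, every arm $i$ satisfies*
$$\mathrm E\sum_{n\le N}g_n^2\,1(I_n=i)\le CD. \tag{5}$$
*Consequently $\mathrm E(R_N)\le C\sqrt{lDN}=\tilde O(\kappa\sqrt{lqN})$.*

Inequality (5) resembles the bound for an arm with only $\kappa^2q$ covariates. In particular, an arm that is always inferior by at least $\zeta$ costs at most $CD/\zeta$, and $\zeta$ need not be known.

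For strongly dependent covariates, $\kappa$ may be as large as $\sqrt q$. The randomized rule removes this factor.

**Theorem 3.** *Suppose Assumption 1 holds. With the randomized rule,*
$$\mathrm E(R_N)\le Cl\sqrt{q\Gamma N}\,\log N=\tilde O(l\sqrt{qN}).$$

Both versions of Algorithm 1 run in time polynomial in $N$ and $p$, with an exponent that does not depend on $q$.

#### 5.2.2. Lower bound

**Theorem 4.** *There are absolute constants $C,c,L_0$ with the following property. Let $0\le\alpha\le1$, $p\ge q\ge C\log N$ and $N\ge Clq^{2+\alpha/2}\log^3N$. Let $X^2,\dots,X^p$ be independent uniform signs, and let the errors be independent standard normal variables. For every strategy there are coefficients, satisfying the bounds of Section 2 and condition (2) with $L=L_0$, for which*
$$\mathrm E(R_N)\ge c\,N^{1/(2+\alpha)}(lq)^{(1+\alpha)/(2+\alpha)} .$$

At $\alpha=0$ the bound is $c\sqrt{lqN}$. In this range, Theorem 2 is optimal up to logarithmic factors for bounded $\kappa$, and so is Theorem 3 for bounded $l$.

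### 5.3. Variable screening

The first example of Section 2.3 shows that data from a competitive region need not identify the support of an arm. Sure screening, in the sense of Fan and Lv (2008), remains possible for every arm. Let $T_i$ be the number of pulls of arm $i$, and let $H_i$ be its final index set.

**Corollary 1.** *Under Assumption 1 and either allocation rule, with probability at least $1-2N^{-2}$, every $H_i$ has at most $3qr$ elements and contains all $j$ with $|\beta_{ij}|>\sqrt{8\Gamma/T_i}$.*

## 6. Adaptive performance

### 6.1. Benefit of the margin condition alone

**Theorem 5.** *Under the conditions of Theorem 2 and the margin condition (2), the optimistic rule satisfies*
$$\mathrm E(R_N)\le C(LN)^{1/(2+\alpha)}(lD)^{(1+\alpha)/(2+\alpha)} .$$

The rule uses neither $\alpha$ nor $L$. For bounded $\kappa$ and fixed $L\ge L_0$, this matches Theorem 4 in $N$, $l$ and $q$, up to logarithmic factors. The usual margin condition has $\alpha=1$, and its minimax rate in that range is $(lq)^{2/3}N^{1/3}$. The exponent $(1+\alpha)/(2+\alpha)$ is familiar from comparison inequalities for treatment rules (Qian and Murphy, 2011).

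### 6.2. Achieving polylogarithmic regret adaptively

**Theorem 6.** *Suppose the conditions of Theorem 2 hold, together with (2) for $\alpha=1$. Suppose also that there are $\zeta,c_*>0$ such that each arm $i$ satisfies one of the following:*

*(a) $f^*(X)-f_i(X)\ge\zeta$ almost surely;*

*(b) $\mathrm E\{(X^Tv)^21(X\in\mathcal T_i)\}\ge c_*\|v\|_2^2$ whenever $\|v\|_0\le3qr$.*

*Then, with $M=216\kappa^2r^2c_*^{-2}\log N$, the optimistic rule satisfies*
$$\mathrm E(R_N)\le ClD\,(\zeta^{-1}+LM^2/c_*).$$
*For fixed $\kappa,L,\zeta,c_*$, this is $\tilde O(lq)$.*

Conditions (a) and (b) correspond to the non-competitive and competitive arms of Qian, Ing and Liu (2024). Here the eigenvalue bound is imposed at order $3qr$, where they use a constant multiple of $q$. Their margin condition involves only competitive arms; together with (a), it gives (2) with constant $L+1/\zeta$. Their bound is quadratic in $q$, but it has fewer logarithmic factors, does not need Assumption 1, and does not involve $\kappa$.

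## 7. Discussion

For covariates satisfying Assumption 1, conditions on the competitive regions are not needed for regret of order $\sqrt N$ in polynomial time. Selection leaves only a few directions unresolved, and a low-dimensional rule can learn them as they become relevant.

The sparsity and the covariate parameters are assumed known. The constants and powers of $\log N$ are large, so the results concern rates and do not provide a practical tuning. When both $l$ and $\kappa$ grow, the upper bounds exceed the lower bound by a factor $\min(\sqrt l,\kappa)$, apart from logarithms. We do not determine the optimal rate in that case.

# Supplement

## A. Ancillary results

Let $G_t=\mathrm I+\sum_{\tau\le t}\phi_\tau\phi_\tau^T$. We use three published facts.

**(F1)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $\phi_t$ be predictable, and let $\varepsilon_t$ be conditionally sub-Gaussian with variance proxy 1. With probability at least $1-\vartheta$, for all $t$,
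$$\Big\|\sum_{\tau\le t}\phi_\tau\varepsilon_\tau\Big\|_{G_t^{-1}}^2\le\log\det G_t+2\log(1/\vartheta).$$

**(F2)** (Abbasi-Yadkori et al., 2011; Hazan et al., 2007.) For any vectors $\phi_t$,
$$\sum_{t\le T}\min(1,\|\phi_t\|^2_{G_{t-1}^{-1}})\le2\log\det G_T,\qquad \sum_{t\le T}\|\phi_t\|^2_{G_t^{-1}}\le\log\det G_T .$$

**(F3)** (Tropp, 2012.) Consider $u$ i.i.d. positive semidefinite $d\times d$ matrices with norm at most $M$ and mean at least $\mu\mathrm I$. Their sum is at least $(u\mu/2)\mathrm I$ except with probability $de^{-u\mu/(8M)}$.

Each arm reaches at most $1+\log_2N\le3\log N$ stages, so there are at most $N^2$ possible pairs $(i,k)$. Also $\|\phi(x)\|_2^2\le|H|\le3N^2$. In every stage, therefore,
$$\log\det G\le(r+1)\log(1+3N^3)\le10r\log N. \tag{A.1}$$
A stage starts at a stopping time. Given the full history at that time, its subspace is fixed, and the later covariates, errors and coins are i.i.d. across visits.

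## B. Proofs of main propositions and theorems

### B.1. Proof for Section 2

**Proof of Proposition 1.** Fix $J$ and $A$. For $j\in J$, let $c_j$ be the corresponding coordinate of $AX^{J^c}$, clipped to $[-1,1]$. Clipping can only reduce its distance from $X^j$. Put $Z_j=(X^j-c_j)^2/4\in[0,1]$.

Let $j\in J$ be non-exceptional, and condition on all covariates other than $X^j$. Then $c_j$ and every $Z_{j'}$ with $j'\ne j$ are fixed, and $Z_j$ has conditional mean at least $\nu/4$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the conditional mean of $e^{-Z_j}$ is at most $e^{-\nu/8}$.

At least $r/2$ indices of $J$ are non-exceptional. Removing their factors one at a time gives $\mathrm E\exp(-\sum_{j\in J}Z_j)\le e^{-\nu r/16}$. By Markov's inequality,
$$P\Big(\sum_{j\in J}Z_j\le\delta r/4\Big)\le e^{\nu r/32-\nu r/16}\le N^{-2}.\qquad\square$$

### B.2. Proofs for Section 5.1

**Proof of Theorem 1(i).** *Termination.* The vector $v-\Pi v$ vanishes on $J$, so an appended index is new. By the Schur complement formula, appending $(j,v)$ multiplies $|\det V_J|$ by $|(v-\Pi v)_j|>2r$. By the cofactor formula, a deletion multiplies it by $|(V_J^{-1})_{t,j'}|>1/r$. Each completed Step 3 therefore at least doubles $|\det V_J|$. The columns have $\ell_1$ norm at most $b\le m$, so $|\det V_J|\le m^r$. This bounds the number of passes.

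*Approximation in the supremum norm.* By (3),
$$\hat v_j-(\beta-\Pi\beta)_j=u_j^T\varepsilon-z_j^T\beta .$$
The $u_j$ depend only on $\mathbb X$. Except with probability $2pe^{-4\Lambda}\le N^{-4}$, we have $|u_j^T\varepsilon|\le\sqrt{8\Lambda}\|u_j\|_2$ for all $j$. Put $w^\circ=\hat v+\Pi\beta$, which lies in the column space of $F$. Since $\|\beta\|_1\le1$ and $s\ge m/(16r\Lambda)$,
$$\|\beta-w^\circ\|_\infty\le3r\max\Big(\frac{\sqrt{8\Lambda}}a,\frac1b\Big)\le d:=36r\sqrt{\frac{r\Lambda}{\delta m}} .$$

*Use of sparsity.* One of the $q+1$ disjoint sets $S_t$ misses the support of $\beta$. On that set, $|w_j^\circ|\le d$. Every row of $F$ outside $H$ is a combination of the rows in $S_t$ with coefficients in $[-2,2]$. Hence $|w_j^\circ|\le2rd$ and $|\beta_j|\le3rd$ for all $j\notin H$.

Let $w\in U$ equal $w^\circ$ on $H$ and zero elsewhere. The vector $\beta-w$ has at most $3qr$ entries on $H$, each of size at most $d$. It has at most $q$ other nonzero entries, each of size at most $3rd$. Thus
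$$\|\beta-w\|_1\le6qrd,\qquad \|\beta-w\|_2^2\le12qr^2d^2 .$$
Now (4) follows from $(6rd)^2\le\Gamma/(2m)$. $\square$

**Proof of Theorem 1(ii).** Suppose failure is reported on a design $\mathbb X$ made of $m$ of the rows. Then $|J|=r$, and all entries of $V_J^{-1}$ have size at most $1/r$. Since $\mathcal K$ is convex and symmetric, the columns of $VV_J^{-1}$ lie in $\mathcal K$. These columns have the form $e_j+h_j$ for $j\in J$, where $h_j$ vanishes on $J$ and $\|h_j\|_1\le b$.

We discretize by Maurey's sampling argument. The vector $h_j$ is the mean of a random vector with values in $\{0\}\cup\{\pm be_t:t\notin J\}$. The average $\tilde h_j$ of $s$ independent copies satisfies
$$\mathrm E\|\mathbb X(\tilde h_j-h_j)\|_2^2\le mb^2/s=a^2 .$$
So some realization has $\|\mathbb X(e_j+\tilde h_j)\|_2^2\le4a^2=\delta m/2$. Sum over $j\in J$ and apply Markov's inequality to the rows. At least $m/2$ rows $x$ then satisfy
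$$\sum_{j\in J}\{x^T(e_j+\tilde h_j)\}^2\le\delta r. \tag{B.1}$$

For a given $m$, the tuple $(J,(\tilde h_j)_{j\in J})$ belongs to a deterministic family of size at most
$$p^r(2p+1)^{rs}\le e^{2rs\Lambda}\le e^{m/4}.$$
For a fixed tuple, Assumption 1 bounds the probability of (B.1) by $N^{-2}$. The probability that at least $m/2$ of all $N$ rows satisfy it is at most
$$\binom N{\lceil m/2\rceil}N^{-2\lceil m/2\rceil}\le N^{-m/2}\le e^{-m/2}.$$
A union bound over tuples and over $m_0\le m\le N$ gives $Ne^{-m_0/4}\le N^{-3}$. $\square$

**Proof of Proposition 2.** Fix an arm $i$ and a stage $k\ge1$. By Hoeffding's inequality, the preceding stage ends with too few sealed observations with probability at most $e^{-m_{k-1}/2}\le N^{-8}$. Otherwise, if that stage ends, let $\mathcal A$ be the set of visits passed to Algorithm 2.

Condition on all $N$ covariate vectors and on all auxiliary randomness of the algorithm. The error vectors of different visits are then independent. For a fixed set $A$, the event $\{\mathcal A=A\}$ does not depend on the errors at visits in $A$. Indeed, if it occurs, those rewards are not read before the stage ends, so changing them leaves the run up to that time unchanged.

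Given $\{\mathcal A=A\}$, the errors on $A$ are therefore still independent and sub-Gaussian. Theorem 1(i) applies unless Algorithm 2 reports failure. Summing over $(i,k)$ and using Theorem 1(ii), the probability of an invalid stage is at most
$$N^2(N^{-8}+N^{-4})+N^{-3}\le2N^{-2}.\qquad\square$$

### B.3. Proofs for Sections 5.2 and 5.3

**Proof of Theorem 2.** Condition on the history at the start of a valid stage $k$ of arm $i$. Write $\beta_i=w+\xi$, with $w\in U$ and
$$\|\xi\|_{(q)}\le\min\{1,\sqrt{q\Gamma/m_k}\}.$$
Here we take $w=0$ if the minimum equals 1. Put $\theta^*=Q^T\{w+(\xi^T\mathrm EX)e_1\}$. Since $e_1\in U$ and the first covariate equals 1,
$$f_i(x)=\phi(x)^T\theta^*+\xi^T(x-\mathrm EX),\qquad \|\theta^*\|_2\le2+\sqrt q\le3\sqrt q .$$
By (1), except with probability $2N^{-7}$, all later visits satisfy
$$|\xi^T(X_n-\mathrm EX)|\le\sqrt{B/m_k}.$$

For any numbers $c_t$ we have $\|\sum\phi_tc_t\|_{G^{-1}}^2\le\sum c_t^2$. The stage has at most $4m_k$ observations. Apply (F1) with $\vartheta=N^{-5}$ and use (A.1). Throughout the stage,
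$$\|\hat\theta-\theta^*\|_G\le\sqrt{20r\log N}+2\sqrt B+3\sqrt q\le3\sqrt B .$$
Combining these bounds with Proposition 2, we obtain an event $\mathcal E$ of probability at least $1-3N^{-2}$ on which $|\hat f_{i,n}-f_i(X_n)|\le W_{i,n}$ for all $i$ and $n$. On $\mathcal E$, the choice of $I_n$ gives
$$g_n\le2\omega_n,\qquad \omega_n:=\min(1,W_{I_n,n}).$$

In any stage, $\omega_n^2\le18B\min(1,\|\phi(X_n)\|_{G^{-1}}^2)+2B/m_k$. By (F2) and (A.1), the sum over the open pulls of one stage is at most $368Br\log N$. Hence, on every sample path,
$$\sum_{n\text{ open}}\omega_n^2\,1(I_n=i)\le CD. \tag{B.2}$$
The coin at visit $n$ is independent of $(I_n,\omega_n)$. The expected sum over all pulls is therefore twice the expected sum over open pulls. The complement of $\mathcal E$ contributes at most $12/N$ to (5), which proves that inequality. The bound on $\mathrm E(R_N)$ follows by summing over arms and applying the Cauchy–Schwarz inequality. $\square$

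**Proof of Theorem 3.** *Forecast error in one stage.* Condition on the history at the start of a valid stage $k$ of arm $i$. Write $\beta_i=w+\xi$ with $w\in U$ and $\|\xi\|_1\le\rho$, taking $w=0$ if $\rho=1$. Then $\|w\|_1\le2$. Thus $\theta^*=Q^Tw$ has norm at most 2 and lies in every set onto which the rule projects.

Index the open observations of the stage by $t$, and put
$$a_t=\phi_t^T(\theta_t'-\theta^*),\qquad b_t=x_t^T(\hat\xi_t-\xi),\qquad d_t=a_t+b_t .$$
Here $d_t$ is the forecast error, and $z_t=d_t-\varepsilon_t$. We have $|d_t|\le4$ and $a_t^2\le2d_t^2+8\rho^2$.

Projection does not increase the distance to $\theta^*$. Expanding the update therefore gives
$$\|\theta_{t+1}-\theta^*\|_{G_t}^2\le\|\theta_t-\theta^*\|_{G_{t-1}}^2+a_t^2-2\lambda z_ta_t+\lambda^2z_t^2\|\phi_t\|_{G_t^{-1}}^2 .$$
Summing over $t$,
$$\sum z_ta_t\le\frac{4+\sum a_t^2}{2\lambda}+\frac\lambda2\sum z_t^2\|\phi_t\|_{G_t^{-1}}^2 . \tag{B.3}$$

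By Hoeffding's lemma,
$$\log\sum_v\pi_t(v)e^{-\mu z_tx_t^Tv}\le-\mu z_tx_t^T\hat\xi_t+\mu^2z_t^2\rho^2/2 .$$
The left sides sum to at least $-\log(2p)-\mu\sum z_tx_t^T\xi$, because $\xi$ is in the convex hull of the vectors $\pm\rho e_j$. Hence
$$\sum z_tb_t\le\frac\Lambda\mu+\frac{\mu\rho^2}2\sum z_t^2 . \tag{B.4}$$

Given everything that precedes the reward, $z_td_t$ has mean $d_t^2$, and $z_t^2$ has mean at most 17. Let $S=\mathrm E\sum d_t^2$. Add (B.3) and (B.4), take expectations, and use (F2) and (A.1):
$$S\le\frac{4+2S+32m_k\rho^2}{2\lambda}+85\lambda r\log N+\frac\Lambda\mu+34\mu\rho^2m_k .$$
Since $\lambda\ge2$ and $\rho\sqrt{m_k}\le q\sqrt\Gamma$, this yields
$$S\le Cq\sqrt\Gamma\,(r\log N+\sqrt\Lambda)\le Cq\Gamma\log N .$$
Sealed pulls double this expectation, as before. Invalid stages contribute at most $32/N$ in total. Therefore
$$\mathrm E\sum_{n\le N}\{\hat f_{I_n,n}-f_{I_n}(X_n)\}^2\le Clq\Gamma\log^2N. \tag{B.5}$$

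*From forecasts to regret.* We use the argument of Foster and Rakhlin (2020). Fix a visit. Let $P_i$ be the allocation probabilities, $d_i=\hat f_i-f_i$ the forecast errors, $\hat g_i=\hat f_{\hat\imath}-\hat f_i$ the estimated gaps, and $*$ an optimal arm. Then
$$\sum_iP_i(f^*-f_i)=\sum_iP_i\hat g_i+\sum_iP_id_i+(-d_*-\hat g_*).$$
The first term is at most $(l-1)/\gamma$. The second is at most $1/\gamma+(\gamma/4)\sum P_id_i^2$. Since $1/P_*\le l+\gamma\hat g_*$, the third is at most
$$\frac\gamma4P_*d_*^2+\frac1{\gamma P_*}-\hat g_*\le\frac\gamma4P_*d_*^2+\frac l\gamma .$$
By (B.5), $\mathrm E(R_N)\le2lN/\gamma+C\gamma lq\Gamma\log^2N$. The choice of $\gamma$ completes the proof. $\square$

**Proof of Theorem 4.** *Construction.* Put
$$\epsilon=(lq/N)^{1/(2+\alpha)},\qquad h_1=\lfloor\alpha\log_2(1/\epsilon)\rfloor,\qquad h_2=\lfloor\log_2(l-1)\rfloor,$$
$$q'=\lfloor q/2\rfloor,\qquad \eta=\frac{\epsilon}{28\sqrt{q'}},\qquad \varsigma=\frac1{3\log_2N}.$$
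Then $\pi:=2^{-h_1}$ lies in $[\epsilon^\alpha,2\epsilon^\alpha]$, and $l':=2^{h_2}\ge l/4$. For a large enough $C$, the hypotheses give
$$1+h_1+h_2+q'\le q,\qquad \eta q'\le\varsigma/4,\qquad \epsilon\le3\varsigma/4 .$$

Take three disjoint blocks of signs, of sizes $h_1$, $h_2$ and $q'$. Let $u$ be the fraction of signs in the first block that equal $-1$. Identify the arms $i\le l'$ with the sign patterns of the second block, and let $v_i$ be the fraction of that block disagreeing with pattern $i$. The fraction for an empty block is zero. Call the third block $Z$. For $\sigma_i\in\{\pm1\}^{q'}$, define
$$f_i=-(u+v_i)/3+\eta\sigma_i^TZ\quad(i\le l'),\qquad f_i=0\quad(l'<i\le l).$$
The coefficients are $q$-sparse, with $\ell_1$ norm at most $2/3+\varsigma/4\le1$.

The cells $\mathcal C_i=\{u=v_i=0\}$ partition $\{u=0\}$, and each has probability $\pi/l'$. Outside $\mathcal C_i$ we have $(u+v_i)/3\ge\varsigma$, so
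$$f_i\le-(u+v_i)/4\le-3\varsigma/4\le-\epsilon . \tag{B.6}$$

*Margin.* If $u>0$, then $\Delta\ge u/4$. For $t\le1/16$, the event $0<u\le4t$ requires $h_1\ge1/(4t)$. Its probability is then at most $e^{-h_1/8}\le32t$. So this case contributes at most $\min(1,32t)\le32t^\alpha$ for every $t$.

On $\mathcal C_i$, a positive gap either equals $\eta|\sigma_i^TZ|$ or is at least $\epsilon$. The integer variable $\sigma_i^TZ$ has atoms of mass at most $1/\sqrt{q'}$. The cells therefore contribute at most
$$\pi\min(1,56t/\epsilon)+\pi1(t\ge\epsilon)\le114\,t^\alpha .$$
Hence (2) holds with $L_0=146$.

*Information.* Give the $\sigma_{ij}$ independent uniform priors, and let $\mathrm E$ include this averaging. We may assume $\mathrm E(R_N)\le N\pi\epsilon$, since otherwise the claim already holds. By (B.6), $\sum_{i\le l'}\mathrm ET_i\le2N\pi$.

Let $\bar\sigma_{ij}$ be the posterior mean before a given visit. By Pinsker's inequality, $\mathrm E\bar\sigma_{ij}^2$ is at most twice the mutual information between $\sigma_{ij}$ and the history. Conditioning on the other signs, which are independent of $\sigma_{ij}$, can only increase this information. It is thus at most the average Kullback–Leibler divergence of the history from its law with $\sigma_{ij}$ replaced by zero. That divergence is at most $\eta^2\mathrm ET_i/2$. Consequently
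$$\frac1{l'}\sum_{i\le l'}\mathrm E\|\bar\sigma_i\|_2^2\le\frac{2N\pi q'\eta^2}{l'}\le\frac{16q}{28^2}\le\frac{q'}{16}.$$

*Regret.* On $\mathcal C_i$, the regret is at least $f_i^+-f_i1(I_n=i)$. Given the history and $X_n$, the subtracted term has mean at most $\eta(\bar\sigma_i^TZ)^+$. The vector $Z$ is symmetric and independent of the cell, the history and the signs $\sigma_{ij}$. Its second and fourth moments give $\mathrm E|\sigma_i^TZ|\ge\sqrt{q'/3}$. Hence
$$\mathrm Eg_n\ge\frac{\pi\eta}{2l'}\sum_{i\le l'}\big(\mathrm E|\sigma_i^TZ|-\mathrm E|\bar\sigma_i^TZ|\big)\ge\frac{\pi\eta\sqrt{q'}}2\Big(\frac1{\sqrt3}-\frac14\Big)\ge c\epsilon^{1+\alpha}.$$
Sum over $n$. Some choice of signs has regret at least the prior average. $\square$

**Proof of Corollary 1.** An arm in stage $k$ has been pulled fewer than $8m_k$ times. Apply Proposition 2 and the first inequality in (4). $\square$

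### B.4. Proofs for Section 6

**Proof of Theorem 5.** If $0<g_n\le t$, then $\Delta(X_n)\le t$. Thus
$$g_n\le t\,1(\Delta(X_n)\le t)+g_n^2/t .$$
By (2) and (5), $\mathrm E(R_N)\le LNt^{1+\alpha}+ClD/t$. Take $t=\{lD/(LN)\}^{1/(2+\alpha)}$. $\square$

**Proof of Theorem 6.** We may assume $M\le N$, since $R_N\le2N$. By (5), an arm of type (a) contributes at most $CD/\zeta$. Taking $v=e_1$ in (b) gives $P(X\in\mathcal T_i)\ge c_*$, so there are at most $1/c_*$ arms of type (b). It suffices to show that each contributes at most $ClLDM^2$.

*Normalized features.* Fix such an arm $i$ and a stage $k$, and condition on the history at its start. Extend the covariates and coins beyond $N$ as i.i.d. sequences. Put
$$\Sigma=\mathrm E\{\phi(X)\phi(X)^T1(X\in\mathcal T_i)\}\succeq c_*\mathrm I,\qquad \psi=\Sigma^{-1/2}\phi(X).$$
The vector $\psi$ has at most $2r$ coordinates. Each has the form $X^Tv$, with $\|v\|_0\le3qr$, $\|v\|_2^2\le1/c_*$ and $\mathrm E\{(X^Tv)^21(X\in\mathcal T_i)\}=1$. By (1), its centered version is sub-Gaussian with variance proxy $\tau^2=3\kappa^2r/c_*\ge1$. Its mean satisfies
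$$c_*(\mathrm EX^Tv)^2\le P(X\in\mathcal T_i)(\mathrm EX^Tv)^2\le2+2\tau^2\le4\tau^2 .$$
Therefore $|X^Tv|\le6\tau\sqrt{\log N/c_*}$ except with probability $2N^{-8}$, and $\mathrm E(X^Tv)^4\le256\tau^4/c_*^2$. It follows that
$$P(\|\psi\|_2^2>M)\le4N^{-7},\qquad \mathrm E\|\psi\|_2^4\le M^2 .$$
By the Cauchy–Schwarz inequality, $\mathrm E\{\|\psi\|_2^21(\|\psi\|_2^2>M)\}\le1/4$.

*Growth of the design.* Let $t_0=1/(4LM)$. Call a visit *useful* if its coin is open, $X\in\mathcal T_i$, $\Delta(X)>t_0$ and $\|\psi\|_2^2\le M$. By (2),
$$\mathrm E\{\psi\psi^T1(\text{useful})\}\succeq\tfrac12\big(1-\tfrac14-MLt_0\big)\mathrm I=\mathrm I/4 .$$
Apply (F3). Except with probability $2N^{-6}$, for all $256M\log N\le u\le N$, the sum of $\psi\psi^T$ over the useful visits among the first $u$ is at least $(u/8)\mathrm I$.

Let $\mathcal E'$ be the event that $\mathcal E$ holds and that, for every such arm and stage, this bound holds and $\|\psi\|_2^2\le M$ at all later visits up to $N$. Its complement has probability at most $CN^{-2}$, and contributes at most a constant to the regret.

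On $\mathcal E'$, a useful visit at which arm $i$ is not chosen is open and has $\omega_n\ge g_n/2>t_0/2$. By (B.2), there are at most $ClD/t_0^2$ such visits. Let $u_0=\lceil C'lDL^2M^3\rceil$ for a large absolute constant $C'$. Suppose $u\ge u_0$ visits have elapsed and the stage is still running. The useful visits at which arm $i$ was chosen then contribute at least $(u/16)\mathrm I$. There are at most $4m_k$ of them, each of norm at most $M$. Hence
$$G\succeq(u/16)\Sigma,\qquad 1/m_k\le64M/u .$$

*Regret.* At the next visit $n$, these bounds give $2W_{i,n}\le t_u:=40\sqrt{BM/u}$. So on $\mathcal E'$,
$$g_n1(I_n=i)\le t_u1(\Delta(X_n)\le t_u),$$
and the right side has mean at most $Lt_u^2$. Summing over $u$ and over stages gives at most $CLBM\log^2N\le CLDM$.

The first $u_0$ visits of the stages of arm $i$ number at most $3u_0\log N$ in total. By (5) and the Cauchy–Schwarz inequality, arm $i$ contributes at most $C\sqrt{u_0D\log N}$ on these visits. Since $\log N\le M$, this is at most $ClLDM^2$. $\square$
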